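\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{setting}[lemma]{Setting}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Cost}{\mathcal C}
\newcommand{\nn}{\mathsf N}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sd}{sd}

\title{Rectified deep neural networks and the curse of dimensionality for semilinear heat equations with non-Lipschitz nonlinearities:\\ the sharp threshold and its removal by noise}
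\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hutzenthaler, Jentzen, Kruse, and Nguyen showed that rectified deep neural networks of polynomial size, in the dimension $d$ and in the reciprocal accuracy, approximate solutions of semilinear heat equations with globally Lipschitz nonlinearities. We determine how far the Lipschitz hypothesis can be weakened. Polynomial size suffices for all log-Lipschitz nonlinearities, including $u\ln|u|$. This is optimal: every concave modulus of continuity which is not $O(r\ln(1/r))$ admits a nonlinearity for which $2^{d/4}$ parameters are needed at an accuracy $e^{-o(d)}$, in infinitely many dimensions. We also prove that an arbitrarily weak, spatially constant random forcing removes this obstruction. With one scalar Brownian motion, polynomial size suffices almost surely for every H\"older continuous nonlinearity. With a fractional Brownian motion of Hurst index below $1/2$, it suffices for every bounded measurable nonlinearity. The upper bounds rest on multilevel Picard approximations in which each level uses its own mollification of the nonlinearity.
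\end{abstract}

\tableofcontents

\section{Introduction}

Since the work of E, Han, and Jentzen \cite{EHJ}, deep neural networks (DNNs) have become a common tool for partial differential equations (PDEs) in high dimensions. A basic question is whether the size of the networks can be kept polynomial in the dimension $d$ and in the reciprocal of the accuracy $\eps$, that is, whether DNNs overcome the \emph{curse of dimensionality}. After results for linear PDEs such as \cite{GHJW}, Hutzenthaler, Jentzen, Kruse, and Nguyen \cite{HJKN} gave a positive answer for semilinear heat equations with globally Lipschitz nonlinearities. Their theorem has been extended to general diffusions \cite{CHW}, to $L^p$-errors and other activations \cite{AJKKP}, to space-time errors \cite{AJKP}, to gradient-dependent nonlinearities \cite{GH,NN}, and to residual networks \cite{MS}. On the Monte Carlo side, Allen--Cahn equations are treated in \cite{BHHJK} and a large class of Hamilton--Jacobi--Bellman equations in \cite{BDFJK}. In all of these works the nonlinearity is Lipschitz continuous, at least after a truncation which leaves the solution unchanged.

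The main results of this article, Theorems~\ref{thm:log}, \ref{thm:noise}, and \ref{thm:lower} below, identify the exact modulus of continuity up to which the theorem of \cite{HJKN} remains true, and show that under a random forcing no continuity is needed at all. Theorem~\ref{thm:intro} presents them for the unit cube. We first fix the terminology.

A \emph{network} $\Phi$ is a tuple of affine maps $A_i\colon\R^{k_{i-1}}\to\R^{k_i}$, $i=1,\dots,D+1$, with $D\ge1$, $k_0=d$, and $k_{D+1}=1$. Its realization $\mathcal R(\Phi)\colon\R^d\to\R$ is the composition of these maps with the componentwise rectifier $y\mapsto y^+$ inserted between any two of them. Its number of parameters is $\mathcal P(\Phi)=\sum_{i=1}^{D+1}k_i(k_{i-1}+1)$. For a probability measure $\nu$ on $\R^d$, a measurable $h\colon\R^d\to\R$, and $\eps>0$ let
\[
\Cost_\nu(h,\eps)=\inf\{\mathcal P(\Phi)\colon \|h-\mathcal R(\Phi)\|_{L^2(\nu)}\le\eps\}.
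\]
We omit the index if $\nu$ is the uniform distribution on $[0,1]^d$. A family $g_d\in C(\R^d,\R)$, $d\in\N$, is \emph{admissible} if there are $\kappa\ge1$ and networks $\mathfrak g_{d,\eps}$ such that, with $G_d(x)=\kappa d^\kappa(1+|x|)^\kappa$, for all $d\in\N$ and $\eps\in(0,1]$,
\begin{equation}\label{eq:adm}
|g_d|\le G_d,\qquad |g_d-\mathcal R(\mathfrak g_{d,\eps})|\le\eps G_d,\qquad \mathcal P(\mathfrak g_{d,\eps})\le\kappa d^\kappa\eps^{-\kappa}.
\end{equation}
Up to the value of $\kappa$, this is the hypothesis on the initial values in \cite[Theorem~1.1]{HJKN}.

Let $(P_th)(x)=\E[h(x+\sqrt{2t}Z)]$, with $Z$ standard normal in $\R^d$, be the heat semigroup. We study the equation $\partial_tu_d=\Delta u_d+f(u_d)+\dot B_t$, $u_d(0,\cdot)=g_d$, in its mild form
\begin{equation}\label{eq:mild}
u_d(t,x)=(P_tg_d)(x)+\int_0^t\big(P_{t-s}f(u_d(s,\cdot))\big)(x)\,ds+B_t,\qquad (t,x)\in[0,T]\times\R^d.
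\end{equation}
If $B=0$, a \emph{solution} is a continuous function of at most polynomial growth which satisfies \eqref{eq:mild}. By the Feynman--Kac formula this covers the classical solutions considered in \cite{HJKN}. If $B$ is a scalar random process, a solution is a progressively measurable random field such that $\sup_t\E|u_d(t,x)|^2$ grows at most polynomially in $x$ and \eqref{eq:mild} holds almost surely for each $(t,x)$.

\begin{theorem}\label{thm:intro}
Let $T\in(0,\infty)$.
\begin{enumerate}[(i)]
\item Let $B=0$, let $(g_d)$ be admissible, let $L\ge0$, and let $f\colon\R\to\R$ satisfy for all $y\ne z$ that
\begin{equation}\label{eq:loglip}
|f(y)-f(z)|\le L|y-z|\ln\big(e+|y|+|z|+|y-z|^{-1}\big).
\end{equation}
Then \eqref{eq:mild} has a unique solution for each $d$, and there is $\eta\in(0,\infty)$ such that $\Cost(u_d(T,\cdot),\eps)\le\eta d^\eta\eps^{-\eta}$ for all $d\in\N$, $\eps\in(0,1]$.

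\item Let $B=0$ and let $\varpi\colon[0,\infty)\to[0,\infty)$ be continuous, concave, and nondecreasing with $\varpi(0)=0$ and
\begin{equation}\label{eq:modulus}
\limsup_{r\downarrow0}\frac{\varpi(r)}{r\ln(1/r)}=\infty.
\end{equation}
Then there are a compactly supported $f$ with $|f(y)-f(z)|\le\varpi(|y-z|)$, an admissible family $(g_d)$, dimensions $d_k\to\infty$, and accuracies $\eps_k=e^{-o(d_k)}$ such that \eqref{eq:mild} has a unique solution for each $d$ and $\Cost(u_{d_k}(T,\cdot),\eps_k)\ge2^{d_k/4}$ for all $k$.

\item Let $(g_d)$ be admissible, let $\sigma>0$, $L\ge0$, $H\in(0,1)$, $\beta\in[0,1]$ satisfy $\beta>1-\frac1{2H}$, let $B$ be $\sigma$ times a scalar fractional Brownian motion with Hurst index $H$, and let $f\colon\R\to\R$ be Borel measurable and satisfy for all $y\ne z$ that
\begin{equation}\label{eq:rough}
|f(y)-f(z)|\le L\big(|y-z|^\beta+|y-z|\big).
\end{equation}
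Then \eqref{eq:mild} has a solution for each $d$, unique up to modifications, and there is $\eta\in(0,\infty)$ such that almost surely
\[
\sup_{d\in\N}\ \sup_{\eps\in(0,1]}\ d^{-\eta}\eps^{\eta}\,\Cost(u_d(T,\cdot),\eps)<\infty.
\]
\end{enumerate}
\end{theorem}

Item (i) contains \cite[Theorem~1.1]{HJKN}. It also covers $f(y)=\pm y\ln|y|$ and the nowhere differentiable function $f(y)=\sum_{k\ge1}2^{-k}\cos(2^ky)$. Items (i) and (ii) together show that the theorem of \cite{HJKN} holds for all nonlinearities with a given concave modulus $\varpi$ \emph{if and only if} $\varpi(r)=O(r\ln(1/r))$ as $r\downarrow0$. The logarithmic growth in $|y|+|z|$ allowed by \eqref{eq:loglip} is optimal too (Theorem~\ref{thm:lower}). The lower bounds hold for arbitrary depths and real weights and use no complexity-theoretic assumption.

In item (iii), Brownian motion ($H=\frac12$) permits every H\"older exponent $\beta>0$. Every $H<\frac12$ permits $\beta=0$, and hence every sum of a Lipschitz function and a bounded measurable function. Taking $\varpi(r)=\sqrt r$ in (ii), we obtain a nonlinearity and initial values for which DNNs suffer from the curse of dimensionality, but almost surely overcome it once a Brownian forcing of any intensity is added. To our knowledge, these are the first polynomial DNN bounds for semilinear heat equations with nonlinearities that need not be Lipschitz on any interval. We do not optimize $\eta$. In (iii), $\eta$ depends on $\sigma$, the null set may depend on $f$ and $(g_d)$, and the borderline case $H=\frac12$, $\beta=0$ is left open.

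As in \cite{GHJW,HJKN}, we obtain networks from a good realization of a Monte Carlo method, here a variant of the multilevel Picard (MLP) approximations of \cite{EHJK,HJKNW}. The error estimate used in \cite{HJKN} does not suffice for our purposes: it contains the factor $e^{M/2}(1+2LT)^NM^{-N/2}$ and so leads to costs exponential in $L^2$. We sample time lags from an exponential distribution, as is done for elliptic PDEs in \cite{BGJ}, and obtain costs exponential in $L$ only. Combined with a stability estimate of Osgood type, this gives (i). Well-posedness under logarithmic conditions is known in related settings; see, e.g., \cite{BEH}.

For (iii), any single Lipschitz approximation of $f$ has too large a Lipschitz constant. We therefore pass the difference of the $l$-th and $(l-1)$-th iterates through a mollification of $f$ whose resolution depends on the distance $n-l$ to the top level $n$. The most expensive iterates see only the coarsest mollification, and the noise makes the resulting bias small. That noise restores well-posedness is classical \cite{Zv,GP,Davie}, and the condition $\beta>1-\frac1{2H}$ is familiar from ordinary differential equations \cite{NO,CG}. Our averaging estimate is a one-scale version of the stochastic sewing arguments of \cite{Le,ABLM}, with conditional seminorms as in \cite{Ger}; we prove it directly. The use of the pseudodimension in (ii) follows a standard route for lower bounds; cf.\ \cite{Ya}.

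Section~\ref{sec:mlp} introduces and analyzes the MLP approximations. Section~\ref{sec:stab} contains the stability estimates for the PDEs. Section~\ref{sec:dnn} converts MLP approximations into networks, and Section~\ref{sec:main} proves the main results.

\section{An error estimate for multilevel Picard (MLP) approximations with level-dependent nonlinearities}\label{sec:mlp}

\subsection{Setting}

\begin{setting}\label{set:mlp}
Let $d\in\N$, $T>0$, $\lambda\ge1$, let $g,G\in C(\R^d,\R)$ grow at most polynomially and satisfy $\max\{1,|g|\}\le G$, and let $w(t,x)=((P_tG^2)(x))^{1/2}$. Let $(\Omega,\F,\PP,(\F_t))$ and $B$ be given in one of the following two ways.
\begin{itemize}
\item Unforced case: $\Omega$ is a single point and $B=0$.
\item Forced case: $(\F_t)$ is the completed filtration of a two-sided scalar Brownian motion $W$, and $B$ is $\sigma>0$ times the continuous fractional Brownian motion with Hurst index $H$ obtained from $W$ by the Mandelbrot--Van Ness formula.
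\end{itemize}
Let $\Theta=\bigcup_{n\in\N}\Z^n$ and let $(\Omega',\F',\PP')$ be the product space carrying independent random variables $\tau^\theta$, $Z^\theta$, $\theta\in\Theta$, where $\tau^\theta$ is exponential with rate $\lambda$ and $Z^\theta$ is standard normal in $\R^d$. On $\Omega\times\Omega'$ let $\|\cdot\|$ be the $L^2$-norm, let $\E'$ be integration over $\Omega'$, and let $\E_r$ be the conditional expectation given $\F_r\otimes\F'$.

A \emph{field} is a map $V\colon[0,T]\times\R^d\times\Omega\times\Omega'\to\R$ which is progressively measurable for this filtration, jointly with the space variable. We regard $B$ and $Pg\colon(t,x)\mapsto(P_tg)(x)$ as fields. For a field $V$ let
\[
\nn_0(V)=\sup_{t,x}\frac{\|V(t,x)\|}{e^{\lambda t}w(t,x)},\qquad
\nn(V)=\max\bigg\{\nn_0(V),\ \sup_{0\le r<t,\,x}\frac{\|V(t,x)-\E_rV(t,x)\|}{\sqrt{\lambda(t-r)}\,e^{\lambda t}w(t,x)}\bigg\},
\]
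and, whenever the integral exists, let
\begin{align*}
(\K V)(t,x)&=\int_0^t(P_{t-s}V(s,\cdot))(x)\,ds,\\
(\K^\theta V)(t,x)&=\lambda^{-1}e^{\lambda\tau^\theta}\one_{\{\tau^\theta\le t\}}\,V\big(t-\tau^\theta,x+\sqrt{2\tau^\theta}Z^\theta\big).
\end{align*}
\end{setting}

We have $w\ge1$ and $P_{t-s}(w(s,\cdot)^2)=w(t,\cdot)^2$. The operator $\E_r$ integrates out the increments of $W$ after time $r$. It thus has jointly measurable versions, which we always use, and it commutes with $\E'$. In particular $\nn(\E'V)\le\nn(V)$. If $\|V_k(t,x)-V(t,x)\|\to0$ for each $(t,x)$, then $\nn(V)\le\liminf_k\nn(V_k)$.

The second term in $\nn$ measures how well $V$ can be predicted from the past of the forcing. It requires no regularity in $t$ or $x$, which is why Monte Carlo errors can be estimated in $\nn$. In the unforced case it vanishes.

\subsection{Estimates for the sampled Duhamel integral}

\begin{lemma}\label{lem:sample}
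Assume Setting~\ref{set:mlp} and let $V$ be a field with $\nn_0(V)<\infty$.
\begin{enumerate}[(i)]
\item It holds that $\nn(\K V)\le\nn_0(V)/\lambda$.
\item If $V$ does not depend on $(\tau^\theta,Z^\theta)$, then $\nn(\K^\theta V)\le\nn_0(V)/\lambda$ and $\E'\K^\theta V=\E'\K V$.
\item Let $Y_1,\dots,Y_M$ be fields with $\nn(Y_1)<\infty$ which are the same function of $(t,x,\omega)$, $\omega\in\Omega$, and of independent, identically distributed random elements on $\Omega'$. Then $\nn(\frac1M\sum_{i}Y_i-\E'Y_1)\le M^{-1/2}\nn(Y_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Fix $0\le r<t$ and $x$. We use that $\|X-\E_rX\|\le\|X-X'\|$ for every $\F_r\otimes\F'$-measurable $X'$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\|(P_{t-s}V(s,\cdot))(x)\|\le e^{\lambda s}w(t,x)\nn_0(V).
\end{equation}
Hence the part of $(\K V)(t,x)$ coming from $s\in[r,t]$ has norm at most
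\[
\lambda^{-1}\min\{1,\lambda(t-r)\}\,e^{\lambda t}w(t,x)\nn_0(V).
\]
The remaining part is $\F_r\otimes\F'$-measurable and vanishes for $r=0$. Since $\min\{1,a\}\le\sqrt a$, this proves (i).

Let $Y=(\K^\theta V)(t,x)$. Then $Y\one_{\{\tau^\theta>t-r\}}$ is $\F_r\otimes\F'$-measurable and vanishes for $r=0$, while
\begin{align*}
\|Y\one_{\{\tau^\theta\le t-r\}}\|^2
&=\int_0^{t-r}\lambda e^{-\lambda\tau}\,\lambda^{-2}e^{2\lambda\tau}\big(P_\tau\|V(t-\tau,\cdot)\|^2\big)(x)\,d\tau\\
&\le\lambda^{-2}\min\{1,\lambda(t-r)\}\,e^{2\lambda t}w(t,x)^2\nn_0(V)^2.
\end{align*}
This is the bound in (ii), and the identity follows from Fubini's theorem. For (iii), fix $\omega\in\Omega$, apply the formula for the variance of a mean to $Y_i(t,x)$ and to $Y_i(t,x)-\E_rY_i(t,x)$, and integrate over $\omega$.
\end{proof}

\subsection{An error estimate for MLP approximations}

\begin{proposition}\label{prop:mlp}
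Assume Setting~\ref{set:mlp}, let $A,K\ge1$, $m=\lceil(32A)^2\rceil$, let $f_j\colon\R\to\R$, $j\in\N_0$, be Lipschitz continuous with $f_0=0$, and let $b_j=f_j-f_{j-1}$. Let $u$ be a field which does not depend on $\omega'\in\Omega'$. Assume that $\max\{\nn(u-B),\nn_0(B)\}\le K$ and that for all $j\in\N$ and all fields $V$ with $\nn(V)<\infty$,
\begin{align}
|f_j(0)|+\Lip(f_j)&\le\lambda A^j,\label{eq:H1}\\
\nn\big(\K[b_j(u+V)-b_j(u)]\big)&\le8^{-j}\nn(V),\label{eq:H2}\\
\nn\big(Pg+B+\K f_j(u)-u\big)&\le K2^{-j}.\label{eq:H3}
\end{align}
Define fields $U^\theta_n$, $n\in\N_0$, $\theta\in\Theta$, by $U_0^\theta=B$ and
\begin{equation}\label{eq:scheme}
\begin{split}
U_n^\theta(t,x)={}&B_t+\frac1{m^n}\sum_{i=1}^{m^n}g\big(x+\sqrt{2t}Z^{(\theta,-1,i)}\big)\\
&+\sum_{l=0}^{n-1}\frac1{m^{n-l}}\sum_{i=1}^{m^{n-l}}
\K^{(\theta,l,i)}\Big[f_{n-l}\big(U_l^{(\theta,l,i)}\big)-\one_{\{l\ge1\}}f_{n-l}\big(U_{l-1}^{(\theta,l,i)}\big)\Big](t,x).
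\end{split}
\end{equation}
Then $\nn(U_n^\theta-u)\le4K2^{-n}$ for all $n\in\N_0$, $\theta\in\Theta$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:mlp}]
The field $U_n^\theta$ involves only samples whose indices strictly extend $\theta$, and for fixed $\omega\in\Omega$ its law does not depend on $\theta$. So $e_n=\nn(U_n^\theta-u)$ does not depend on $\theta$, and we drop this index. We have $e_0\le K$. Let $n\ge1$ and assume $e_l\le4K2^{-l}$ for all $l<n$.

Lemma~\ref{lem:sample}(ii) and summation by parts give
\[
\E'U_n=Pg+B+\sum_{j=1}^n\E'\K b_j(U_{n-j}).
\]
Since $\sum_{j=1}^nb_j=f_n$, assumptions \eqref{eq:H2} and \eqref{eq:H3} yield
\[
\nn(\E'U_n-u)\le K2^{-n}+\sum_{j=1}^n8^{-j}e_{n-j}\le\big(1+\tfrac43\big)K2^{-n}.
\]

Next we apply Lemma~\ref{lem:sample}(iii) to each mean in \eqref{eq:scheme}. A summand containing $g$ has $\nn$-norm at most $1$. By Lemma~\ref{lem:sample}(ii) and \eqref{eq:H1}, a summand with $l=0$ has norm at most $A^nK$, and a summand with $l\ge1$ has norm at most $A^{n-l}(e_l+e_{l-1})$. As $Am^{-1/2}\le1/32$, we get
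\[
\nn(U_n-\E'U_n)\le2K\,32^{-n}+\sum_{j=1}^{n-1}32^{-j}(e_{n-j}+e_{n-j-1})\le\big(\tfrac18+\tfrac45\big)K2^{-n}.
\]
The two bounds add up to less than $4K2^{-n}$, which closes the induction.
\end{proof}

\section{Stability results for solutions of PDEs}\label{sec:stab}

\subsection{A stability result for log-Lipschitz nonlinearities}

For $\varphi\colon\R\to\R$ and $R\in\N$ let $I_R\varphi$ be the continuous piecewise linear interpolant of $\varphi$ at the nodes $(R^{-1}\Z)\cap[-R,R]$, extended by constants outside $[-R,R]$. We put $I_\infty\varphi=\varphi$ and $\br y=e+|y|$.

If $f$ satisfies \eqref{eq:loglip}, then there is $c\ge1$, depending only on $f$, such that for all integers $R\ge3$ and all $y\in\R$,
\begin{equation}\label{eq:IR}
\Lip(I_Rf)\le c\ln R,\qquad |I_Rf(y)|\le c\br y\ln\br y,\qquad |f(y)-I_Rf(y)|\le cR^{-1/2}\br y^2.
\end{equation}
Indeed, the slopes of $I_Rf$ are at most $L\ln(e+3R)$ in absolute value. The second bound holds for $f$ by \eqref{eq:loglip} with $z=0$, and $|I_Rf(y)|\le\sup_{|z|\le|y|+1}|f(z)|$. On $[-R,R]$ the interpolation error is $O(R^{-1}\ln R)$ by \eqref{eq:loglip}, and for $|y|>R$ the third bound follows from the growth bounds for $f$ and $I_Rf$.

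\begin{lemma}[H\"older stability]\label{lem:osgood}
Let $T>0$, let $f$ and $c$ satisfy \eqref{eq:loglip} and \eqref{eq:IR}, let $(g_d)$ be admissible, let $d\in\N$, $N=\lceil4cT\rceil$, and $\widehat G_d=(e+G_d)^{\exp(cT)}$. For $R\ge3$ let $u^R$ be the solution of \eqref{eq:mild} with $B=0$ and the Lipschitz nonlinearity $I_Rf$. Then
\begin{enumerate}[(i)]
\item it holds that $\br{u^R(t,\cdot)}\le P_t\widehat G_d$, and
\item equation \eqref{eq:mild} with $B=0$ and nonlinearity $f$ has a unique solution $u$, and for all integers $\rho\ge4$ and $R=\rho^{4^N}$ it holds that $|u(t,\cdot)-u^R(t,\cdot)|\le2\rho^{-1/2}P_t\widehat G_d^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:osgood}]
The function $F(z)=cz\ln z$ is convex and increasing on $[e,\infty)$, and $a_t=(e+G_d)^{\exp(ct)}$ satisfies $\partial_ta_t=F(a_t)$. By Jensen's inequality, $\bar u(t,\cdot)=P_ta_t$ satisfies
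\[
\bar u(t,\cdot)=P_ta_0+\int_0^tP_{t-s}P_sF(a_s)\,ds\ge P_ta_0+\int_0^tP_{t-s}F(\bar u(s,\cdot))\,ds.
\]
By \eqref{eq:IR}, the Picard iteration for $u^R$, started at $0$, therefore preserves the inequality $\br{\cdot}\le\bar u$. This proves (i).

Now let $\rho\ge4$ and $\rho_i=\rho^{4^{N-i}}$ for $0\le i\le N$. Let $v,v'$ be solutions for the nonlinearities $I_Rf$, $I_{R'}f$, where $R,R'\in\N\cup\{\infty\}$ and $R,R'\ge\rho_0$. Let $\Gamma$ be continuous and of at most polynomial growth with
\[
\br{v(t,\cdot)}^2+\br{v'(t,\cdot)}^2\le P_t\Gamma\qquad\text{for all }t\in[0,T].
\]
A convex function $\Gamma(x)=C(1+|x|^2)^q$ with large $C,q$ has this property. The function $E(t)=\sup_x|v-v'|(t,x)/(P_t\Gamma)(x)$ is bounded and lower semicontinuous, and $E(0)=0$. Comparing both nonlinearities with $I_{\rho_i}f$ gives
\[
|I_Rf(y)-I_{R'}f(z)|\le c\ln(\rho_i)|y-z|+2c\rho_i^{-1/2}\big(\br y^2+\br z^2\big).
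\]
Let $t_i=iT/N$ and $i<N$. Restarting the equations at $t_i$, we obtain for $t\in[t_i,t_{i+1}]$ that
\[
E(t)\le E(t_i)+\int_{t_i}^t\big(c\ln(\rho_i)E(s)+2c\rho_i^{-1/2}\big)\,ds.
\]
We have $t_{i+1}-t_i\le1/(4c)$ and $\rho_i\ge256$. So if $E(t_i)\le\rho_i^{-1/2}$, Gronwall's inequality yields $E(t)\le2\rho_i^{-1/4}\le\rho_i^{-1/8}=\rho_{i+1}^{-1/2}$ on $[t_i,t_{i+1}]$. By induction,
\begin{equation}\label{eq:holder}
|v(t,\cdot)-v'(t,\cdot)|\le\rho^{-1/2}P_t\Gamma\qquad\text{for all }t\in[0,T].
\end{equation}

For finite $R,R'$, item (i) allows the choice $\Gamma=2\widehat G_d^2$. Hence $u^R$ converges locally uniformly to a function $u$ which satisfies the estimate in (ii). By dominated convergence $u$ is a solution. Finally, \eqref{eq:holder} with $R'=\infty$ shows that every solution equals $\lim_Ru^R$.
\end{proof}

\subsection{An a priori estimate for solutions of forced PDEs}

\begin{setting}\label{set:noise}
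Assume the forced case of Setting~\ref{set:mlp}, let $\beta\in[0,1]$ satisfy $\beta>1-\frac1{2H}$, and let $f$ be Borel measurable and satisfy \eqref{eq:rough}. Solutions are those of $u=Pg+\K f(u)+B$; they are fields which do not depend on $\omega'$. For a square integrable $X$ let $\sd_r(X)=(\E_r|X-\E_rX|^2)^{1/2}$. A field $u$ is called \emph{$C_0$-regular} if $v=u-Pg-B$ satisfies for all $0\le r\le t\le T$, $x\in\R^d$ that
\begin{equation}\label{eq:regular}
\|v(t,x)\|\le C_0w(t,x)\qquad\text{and}\qquad \sd_r(v(t,x))\le C_0(t-r)^{1+\beta H}\quad\text{a.s.}
\end{equation}
\end{setting}

In the rest of this section, constants may depend on $T,\sigma,H,\beta,L$ and on an upper bound for $|f(0)|$, but \emph{not on $d$, $g$, $G$, or $\lambda$}. The Mandelbrot--Van Ness formula shows that $B_t-\E_rB_t$ is a constant multiple of $\int_r^t(t-s)^{H-1/2}\,dW_s$. Hence there is $\varsigma>0$ such that for all $0\le r\le t$,
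\begin{equation}\label{eq:lnd}
B_t-\E_rB_t\ \text{ is independent of $\F_r\otimes\F'$ and has the law }\ \mathcal N\big(0,\varsigma^2(t-r)^{2H}\big).
\end{equation}

\begin{lemma}\label{lem:apriori}
Assume Setting~\ref{set:noise}. Then there is a constant $C_0$ such that every solution is $C_0$-regular.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
Since $|f(y)|\le C(1+|y|)$, we have
\[
\|u(t,x)\|\le Cw(t,x)+C\int_0^t(P_{t-s}\|u(s,\cdot)\|)(x)\,ds.
\]
We iterate this inequality and use $P_{t-s}w(s,\cdot)\le w(t,\cdot)$. By polynomial growth, the remainder after $n$ steps is $O((CT)^n/n!)$ at each $(t,x)$. This gives the first bound in \eqref{eq:regular}.

Fix $r$ and let $o(t,x)=\sd_r(v(t,x))$. For $s\le r$ we have $\sd_r(f(u(s,y)))=0$. For $s>r$ we compare $f(u(s,y))$ with $f(\E_ru(s,y))$. With the convention $z^0=1$, Jensen's inequality, \eqref{eq:rough}, and \eqref{eq:lnd} give
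\[
\sd_r(f(u(s,y)))\le L\big(z(s,y)^\beta+z(s,y)\big),\qquad\text{where } z(s,y)=\varsigma(s-r)^H+o(s,y).
\]
The conditional Minkowski inequality therefore shows that almost surely
\begin{equation}\label{eq:osc}
o(t,x)\le L\int_r^t\big(P_{t-s}[z(s,\cdot)^\beta+z(s,\cdot)]\big)(x)\,ds.
\end{equation}
As $z^\beta\le1+z$, we get $o(t,x)\le C(t-r)+2L\int_r^t(P_{t-s}o(s,\cdot))(x)\,ds$. We iterate again. The remainder tends to zero in $L^1$ because $\E\,o(s,y)\le\|v(s,y)\|$. Thus $o(t,x)\le C(t-r)$, and so $z(s,y)\le C(s-r)^H$. Inserting this into \eqref{eq:osc} proves the second bound.
\end{proof}

\subsection{An averaging estimate for the high frequencies of the nonlinearity}

Fix an even real Schwartz function $\phi$ on $\R$ whose Fourier transform $\int e^{-i\xi y}\phi(y)\,dy$ equals $1$ on $[-1,1]$. For any Schwartz function $\chi$ write $\chi_k=2^k\chi(2^k\cdot)$, $k\in\N_0$. Let $\psi=\phi_1-\phi_0$ and
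\[
f^{[k]}=f*\phi_k,\qquad h_k=f^{[k+1]}-f^{[k]}=f*\psi_k.
\]
If $\int\chi=0$, then $(f*\chi_k)(y)=\int(f(y-2^{-k}z)-f(y))\chi(z)\,dz$, so that $\|f*\chi_k\|_\infty\le C_\chi2^{-k\beta}$ by \eqref{eq:rough}. In this way we obtain for $i\in\{0,1,2\}$ that
\begin{equation}\label{eq:LP}
\|h_k^{(i)}\|_\infty\le C2^{k(i-\beta)},\qquad \Lip(f^{[k]})\le C2^k,\qquad \|f^{[k]}-f\|_\infty\le C2^{-k\beta}.
\end{equation}

\begin{lemma}[Averaging]\label{lem:avg}
Assume Setting~\ref{set:noise} and let $C_0>0$. Then there are constants $\alpha>0$ and $C_1$, the latter depending also on $C_0$, such that for all $k\in\N_0$, all $C_0$-regular fields $u$, and all fields $V$ with $\nn(V)<\infty$,
\begin{align}
\nn\big(\K[h_k(u+V)-h_k(u)]\big)&\le C_12^{-\alpha k}\nn(V),\label{eq:avg1}\\
\nn\big(\K h_k(u)\big)&\le C_12^{-\alpha k},\label{eq:avg2}\\
\nn\big(\K[f(u)-f^{[k]}(u)]\big)&\le C_12^{-\alpha k}.\label{eq:avg3}
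\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
\emph{Step 1: choice of a time lag.} Since $1/H>2(1-\beta)$, every $\gamma\in(0,1/H)$ sufficiently close to $1/H$ satisfies
\[
\gamma/2>1-\beta\qquad\text{and}\qquad\gamma(1+\beta H)>2-\beta.
\]
Fix such a $\gamma$ and an integer $N$ with $N>\gamma H(N+1)$. Let $\ell=2^{-\gamma k}$ and let $p_\ell$ be the density of $\mathcal N(0,\varsigma^2\ell^{2H})$.

The Fourier transform of $\psi$ vanishes on $[-1,1]$. So $\psi=\chi^{(N)}$ for a Schwartz function $\chi$ with $\int\chi=0$, and $h_k=2^{-kN}(f*\chi_k)^{(N)}$. Moving the derivatives to $p_\ell$ gives $\|p_\ell*h_k^{(i)}\|_\infty\le C2^{-kN}\ell^{-H(N+1)}$ for $i\in\{0,1\}$. Together with \eqref{eq:LP}, this provides $\alpha>0$ such that for $i\in\{0,1\}$,
\begin{equation}\label{eq:three}
\ell^{1/2}\|h_k^{(i)}\|_\infty+\ell^{1+\beta H}\|h_k^{(i+1)}\|_\infty+\|p_\ell*h_k^{(i)}\|_\infty\le C2^{-\alpha k}.
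\end{equation}

\emph{Step 2: orthogonality.} Let $D$ be a field with $\nn_0(D)<\infty$. Let $\bar D(s,y)=\E_{s-\ell}D(s,y)$ for $s\ge\ell$ and $\bar D(s,y)=0$ for $s<\ell$. We claim that
\begin{equation}\label{eq:orth}
\nn(\K D)\le\sqrt{2\ell}\,\nn_0(D)+\lambda^{-1}\nn_0(\bar D).
\end{equation}
Fix $(t,x)$ and let $X_s=(P_{t-s}(D-\bar D)(s,\cdot))(x)$. The process $X$ is adapted and $\E_{s-\ell}X_s=0$ for $s\ge\ell$. Hence $X_s$ and $X_{s'}$ are orthogonal whenever $|s-s'|>\ell$. Using $\nn_0(D-\bar D)\le\nn_0(D)$ and \eqref{eq:jensen}, we obtain
\[
\Big\|\int_r^tX_s\,ds\Big\|^2\le2\ell\int_r^t\|X_s\|^2\,ds\le2\ell\min\{t-r,\lambda^{-1}\}\,e^{2\lambda t}w(t,x)^2\nn_0(D)^2.
\]
Since $\int_0^rX_s\,ds$ is $\F_r\otimes\F'$-measurable and $\lambda\ge1$, this gives $\nn(\K(D-\bar D))\le\sqrt{2\ell}\,\nn_0(D)$. Lemma~\ref{lem:sample}(i), applied to $\bar D$, now proves \eqref{eq:orth}.

\emph{Step 3: proof of \eqref{eq:avg1} and \eqref{eq:avg2}.} Let $D=h_k(u+V)-h_k(u)$, so that $\nn_0(D)\le\|h_k'\|_\infty\nn(V)$. Fix $s\ge\ell$ and $y$, put $r=s-\ell$, and suppress the argument $(s,y)$. Let $v=u-Pg-B$ and $\tilde u=Pg+B+\E_rv$. The mean value theorem gives
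\[
\big|D-[h_k(\tilde u+\E_rV)-h_k(\tilde u)]\big|\le\|h_k'\|_\infty|V-\E_rV|+\|h_k''\|_\infty|\E_rV|\,|v-\E_rv|.
\]
By \eqref{eq:lnd}, $\tilde u$ is the sum of an $\F_r\otimes\F'$-measurable variable and a variable with density $p_\ell$ which is independent of $\F_r\otimes\F'$. The conditional expectation of the square bracket is therefore at most $\|p_\ell*h_k'\|_\infty|\E_rV|$ in absolute value. With \eqref{eq:regular} it follows that
\[
\nn_0(\bar D)\le\Big(\sqrt{\lambda\ell}\,\|h_k'\|_\infty+C_0\ell^{1+\beta H}\|h_k''\|_\infty+\|p_\ell*h_k'\|_\infty\Big)\nn(V).
\]
This, \eqref{eq:three}, \eqref{eq:orth}, and $\lambda\ge1$ prove \eqref{eq:avg1}. Comparing $h_k(u)$ with $h_k(\tilde u)$ in the same way gives
\begin{equation}\label{eq:weak}
|\E_{s-\ell}\,h_k(u(s,y))|\le C_0\ell^{1+\beta H}\|h_k'\|_\infty+\|p_\ell*h_k\|_\infty\le C2^{-\alpha k}.
\end{equation}
So \eqref{eq:orth} with $D=h_k(u)$ proves \eqref{eq:avg2}.

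\emph{Step 4: proof of \eqref{eq:avg3}.} It suffices to show that $\K f^{[k]}(u)(t,x)\to\K f(u)(t,x)$ in $L^2$ for each $(t,x)$, because we can then sum \eqref{eq:avg2} and enlarge $C_1$. For $\beta>0$ this convergence follows from \eqref{eq:LP}.

Let $\beta=0$. Then $f^{[k]}-f$ is uniformly bounded and tends to zero Lebesgue-almost everywhere. By dominated convergence it is enough to show that the law $\mu$ of $u(s,y)$ is absolutely continuous for all $s>0$ and $y$. We use the argument of \cite{FP,DR}. Every Borel function $\zeta\colon\R\to[-1,1]$ satisfies \eqref{eq:rough} with $\beta=0$ and $L=2$. Hence \eqref{eq:weak} also holds with $\zeta*\psi_k$ in place of $h_k$, as soon as $\ell\le s$. Taking expectations and the supremum over $\zeta$ gives $\|\mu*\psi_k\|_{L^1(\R)}\le C2^{-\alpha k}$ for large $k$. Thus $\mu*\phi_k$ converges in $L^1(\R)$. It also converges to $\mu$ as a distribution, so $\mu$ has a density.
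\end{proof}

\subsection{A stability result for solutions of forced PDEs}

\begin{corollary}\label{cor:noise}
Assume Setting~\ref{set:noise}. Then there is a solution $u$, and it is unique up to modifications. Moreover, there are $J\in\N$ and $\lambda,A,K\ge1$, independent of $d$, $g$, and $G$, such that $u$ and $f_j=f^{[Jj]}$, $j\in\N$, satisfy the assumptions of Proposition~\ref{prop:mlp}.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
The functions $f^{[k]}$ are Lipschitz continuous, so pathwise Picard iteration yields solutions $u^k$ of the corresponding equations. They satisfy \eqref{eq:rough} with the constant $L\|\phi\|_{L^1}$, and $\sup_k|f^{[k]}(0)|\le C$. By Lemma~\ref{lem:apriori}, all $u^k$ and all solutions for $f$ are $C_0$-regular with a common $C_0$. By \eqref{eq:regular} and $\lambda\ge1$, there is a constant $K\ge1$ which bounds $\nn_0(B)$ and $\nn(u-B)$ for every $C_0$-regular $u$.

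Let $C_2=1+C_1/(1-2^{-\alpha})$. Choose $J$ with $C_22^{-\alpha J}\le1/64$ and put $\lambda=1+8\Lip(f^{[J]})$. Let $u$ be $C_0$-regular. Lemma~\ref{lem:sample}(i) gives \eqref{eq:H2} for $j=1$. For $j\ge2$ we sum \eqref{eq:avg1} over $J(j-1)\le k<Jj$ and obtain \eqref{eq:H2} from
\[
C_22^{-\alpha J(j-1)}\le64^{-(j-1)}\le8^{-j}.
\]
The same estimates show for all $k\ge J$ and all $V$ with $\nn(V)<\infty$ that
\begin{equation}\label{eq:contr}
\nn\big(\K[f^{[k]}(u+V)-f^{[k]}(u)]\big)\le\tfrac12\nn(V).
\end{equation}

For $k\ge J$, the identity
\[
u^{k+1}-u^k=\K[f^{[k+1]}(u^{k+1})-f^{[k+1]}(u^k)]+\K h_k(u^k),
\]
together with \eqref{eq:contr} and \eqref{eq:avg2}, gives $\nn(u^{k+1}-u^k)\le2C_12^{-\alpha k}$. So $u^k$ converges in $\nn$, and almost surely at each $(t,x)$, to a field $u$. The bounds \eqref{eq:regular} pass to the limit. By \eqref{eq:contr} and \eqref{eq:avg3}, $\K f^{[k]}(u^k)\to\K f(u)$ in $\nn$, and hence $u$ is a solution.

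If $u$ is any solution, the same two estimates give $\nn(u^k-u)\le\frac12\nn(u^k-u)+C_12^{-\alpha k}$, which proves uniqueness. Finally, \eqref{eq:H3} follows from \eqref{eq:avg3} and the choice of $J$, and \eqref{eq:H1} follows from \eqref{eq:LP} with $A=C2^J$.
\end{proof}

\section{Deep neural network representations for MLP approximations}\label{sec:dnn}

\subsection{Networks for nested expressions}

\begin{setting}\label{set:dnn}
Let $T>0$, let $(g_d)$ be admissible, and let $\nu_d$, $d\in\N$, be probability measures on $\R^d$ such that for every $q\in\N$ there is $C_q$ with $\int|x|^q\,\nu_d(dx)\le C_qd^{C_q}$ for all $d$. \emph{Expressions} in dimension $d$ and their \emph{weights} are defined recursively as follows.
\begin{itemize}
\item A translate $g_d(\cdot+\xi)$ has weight $1$, and a constant $a$ has weight $1+|a|$.
\item The weight of a sum of two expressions is the sum of their weights.
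\item If $h$ has weight $s$ and $\varphi\colon\R\to\R$ is Lipschitz continuous, then $\varphi\circ h$ is an expression of weight $(2+|\varphi(0)|+\Lip(\varphi))s$.
\end{itemize}
The \emph{size} of an expression is the maximum of its weight and of the norms $|\xi|$ of the translations which occur in it.
\end{setting}

\begin{lemma}\label{lem:expr}
Assume Setting~\ref{set:dnn}. Then there is $\eta_0>0$ such that for all $d\in\N$, $\eps\in(0,1]$, $S\ge1$ and all expressions $h$ of size at most $S$ it holds that $\Cost_{\nu_d}(h,\eps)\le(2dS/\eps)^{\eta_0}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:expr}]
Say that a function of $x$ \emph{has $M$ gates} if it is an affine function of $x,z_1,\dots,z_M$, where each $z_i$ is the positive part of an affine function of $x,z_1,\dots,z_{i-1}$. Gates add under sums and under composition with scalar functions, and translations do not change their number. The realization of a network $\Phi$ has at most $\mathcal P(\Phi)$ gates. Conversely, a function with $M\ge1$ gates is realized by the network whose $i$-th hidden layer holds $x^+,(-x)^+,z_1,\dots,z_i$. This network has at most $(2d+M+1)^3$ parameters.

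For Lipschitz $\varphi$, the function $I_R\varphi$ has $2R^2+1$ gates and satisfies
\begin{equation}\label{eq:interp}
\Lip(I_R\varphi)\le\Lip(\varphi),\qquad|\varphi(y)-I_R\varphi(y)|\le\Lip(\varphi)(1+y^2)/R.
\end{equation}
Let $\delta\in(0,1]$, $R=\lceil S/\delta\rceil$, $M=\max\{2R^2+1,\kappa d^\kappa\delta^{-\kappa}\}$, and $\bar G(x)=\kappa d^\kappa(1+S+|x|)^\kappa$. In $h$, replace $g_d$ by $\mathcal R(\mathfrak g_{d,\delta})$ and every $\varphi$ by $I_R\varphi$. We claim that a subexpression $a$ of weight $s$ and its replacement $\hat a$ satisfy
\[
|a|\le s\bar G,\qquad|a-\hat a|\le\delta s^2\bar G^2,\qquad\hat a\text{ has at most $sM$ gates}.
\]
For translates this is \eqref{eq:adm}, and for constants and sums it is immediate. For a composition, $\Lip(\varphi)\le S$ and \eqref{eq:interp} give
\[
|\varphi(a)-I_R\varphi(\hat a)|\le\delta(1+s^2\bar G^2)+\Lip(\varphi)\delta s^2\bar G^2\le(2+\Lip(\varphi))\,\delta s^2\bar G^2,
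\]
and the other two assertions follow directly from the definition of the weight. This proves the claim by induction.

The moment assumption now gives $\|h-\hat h\|_{L^2(\nu_d)}\le\delta(2dS)^C$ with a constant $C$. The choice $\delta=\eps(2dS)^{-C}$ finishes the proof.
\end{proof}

\subsection{Networks for MLP approximations}

\begin{corollary}\label{cor:dnn}
Assume Setting~\ref{set:dnn} and the hypotheses of Proposition~\ref{prop:mlp} with $g=g_d$, and let $B^*=\sup_{t\le T}|B_t|$. Then there are random variables $\mathcal E_n\ge0$, $n\in\N$, on $\Omega$ with
\begin{equation}\label{eq:En}
\E[\mathcal E_n^2]\le16K^2e^{2\lambda T}4^{-n}\int P_TG^2\,d\nu_d
\end{equation}
such that almost surely, for all $n\in\N$ and $\eps\in(0,1]$,
\begin{equation}\label{eq:cost}
\Cost_{\nu_d}\big(u(T,\cdot),2\mathcal E_n+\eps\big)\le\Big[2(1+\sqrt{8T})\,d^2(1+B^*)\,e^{\lambda T}(10m)^n\eps^{-1}\Big]^{\eta_0}.
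\end{equation}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:dnn}]
We first show by induction on $n$ that every realization of $U_n^\theta(t,\cdot)$ is an expression of weight at most $(1+B^*)e^{\lambda t}(10m)^n$. This is clear for $n=0$. In \eqref{eq:scheme}, each term $m^{-n}g_d(\cdot+\xi)$ has weight at most $3$. Each nonzero term containing $f_j$ is a composition of
\[
\varphi=\pm m^{-j}\lambda^{-1}e^{\lambda\tau}f_j
\]
with a translate of an earlier iterate at time $t-\tau$, for some $\tau\in[0,t]$. By \eqref{eq:H1}, $2+|\varphi(0)|+\Lip(\varphi)\le3e^{\lambda\tau}$. Translations do not change weights, and $e^{\lambda\tau}e^{\lambda(t-\tau)}=e^{\lambda t}$. So the total weight is at most
\[
(1+B^*)e^{\lambda t}\Big[4m^n+6\sum_{l=0}^{n-1}m^{n-l}(10m)^l\Big]\le(1+B^*)e^{\lambda t}(10m)^n.
\]
The same induction shows that $U_n^\theta$ involves at most $(10m)^n$ of the vectors $Z^{\theta'}$. If $\Sigma$ is the sum of their norms, then $\E'\Sigma\le(10m)^n\sqrt d$, and all translations in the expression have norm at most $\sqrt{2T}\,\Sigma$.

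Let $\mathcal E_n^2=\E'\|U_n^0(T,\cdot)-u(T,\cdot)\|^2_{L^2(\nu_d)}$. Proposition~\ref{prop:mlp} gives \eqref{eq:En}. Fix $\omega\in\Omega$ with $\mathcal E_n(\omega)<\infty$. By Markov's inequality there is $\omega'\in\Omega'$ for which the $L^2(\nu_d)$-error is at most $2\mathcal E_n(\omega)$ and $\Sigma\le2(10m)^n\sqrt d$. Applying Lemma~\ref{lem:expr} to this realization yields \eqref{eq:cost}.
\end{proof}

\section{Deep neural network approximations for PDEs}\label{sec:main}

The uniform distributions on $[0,1]^d$ satisfy the moment condition of Setting~\ref{set:dnn}. The three theorems of this section therefore imply Theorem~\ref{thm:intro}.

\subsection{Approximations for log-Lipschitz nonlinearities}

\begin{theorem}\label{thm:log}
Assume Setting~\ref{set:dnn}, let $B=0$, and let $f$ satisfy \eqref{eq:loglip}. Then
\begin{enumerate}[(i)]
\item for every $d\in\N$ there is a unique solution $u_d$ of \eqref{eq:mild}, and
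\item there is $\eta\in(0,\infty)$ such that $\Cost_{\nu_d}(u_d(T,\cdot),\eps)\le\eta d^\eta\eps^{-\eta}$ for all $d\in\N$, $\eps\in(0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Item (i) is contained in Lemma~\ref{lem:osgood}, whose notation we keep. The numbers $M_d=\|P_T\widehat G_d^2\|_{L^2(\nu_d)}\ge1$ grow at most polynomially in $d$. Given $d$ and $\eps$, let $\rho=\lceil(6M_d/\eps)^2\rceil$ and $R=\rho^{4^N}$. Then $R$ is bounded by a polynomial in $d/\eps$, and
\[
\|u_d(T,\cdot)-u^R(T,\cdot)\|_{L^2(\nu_d)}\le\eps/3.
\]

We apply Proposition~\ref{prop:mlp} in the unforced case with
\[
u=u^R,\qquad G=\widehat G_d,\qquad f_j=I_Rf\ \ (j\ge1),\qquad\lambda=1+|f(0)|+8c\ln R,\qquad A=K=1.
\]
Here $\nn(u^R)\le1$ by Lemma~\ref{lem:osgood}(i), and \eqref{eq:H1} holds by \eqref{eq:IR}. Lemma~\ref{lem:sample}(i) gives \eqref{eq:H2} for $j=1$. The left-hand sides of \eqref{eq:H2} for $j\ge2$ and of \eqref{eq:H3} vanish.

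Let $n\ge1$ be minimal with $8e^{\lambda T}2^{-n}M_d\le\eps/3$. Then $2\mathcal E_n\le\eps/3$ by \eqref{eq:En}. Since $e^{\lambda T}=e^{(1+|f(0)|)T}R^{8cT}$ and $m=1024$, both $e^{\lambda T}$ and $(10m)^n\le2^{14n}$ are bounded by a polynomial in $d/\eps$. Now \eqref{eq:cost}, with $\eps/3$ in place of $\eps$, proves (ii).
\end{proof}

\subsection{Approximations for rough nonlinearities under random forcing}

\begin{theorem}\label{thm:noise}
Assume Setting~\ref{set:dnn}, let $\sigma>0$, $H\in(0,1)$, $\beta\in[0,1]$ satisfy $\beta>1-\frac1{2H}$, let $B$ be as in the forced case of Setting~\ref{set:mlp}, and let $f$ be Borel measurable and satisfy \eqref{eq:rough}. Then
\begin{enumerate}[(i)]
\item for every $d\in\N$ there is a solution $u_d$ of \eqref{eq:mild}, unique up to modifications, and
\item there are $\eta\in(0,\infty)$ and a finite random variable $\Xi$ such that almost surely, for all $d\in\N$ and $\eps\in(0,1]$, it holds that $\Cost_{\nu_d}(u_d(T,\cdot),\eps)\le\Xi\,d^\eta\eps^{-\eta}$.
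\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Corollary~\ref{cor:noise}, with $g=g_d$ and $G=G_d$, proves (i). It also shows that Corollary~\ref{cor:dnn} applies with $\lambda,K,m$ independent of $d$. We obtain random variables $\mathcal E_{d,n}$ and a constant $q$ with $\E[\mathcal E_{d,n}^2]\le qd^{2q}4^{-n}$. Hence
\[
X=1+\sum_{d,n\in\N}2^nd^{-2q-2}\mathcal E_{d,n}^2
\]
has finite expectation, and $\mathcal E_{d,n}\le\sqrt X\,d^{q+1}2^{-n/2}$ for all $d$ and $n$.

Fix an outcome for which $X<\infty$ and \eqref{eq:cost} holds in every dimension. Given $d$ and $\eps$, let $n\ge1$ be minimal with $2^n\ge16Xd^{2q+2}\eps^{-2}$. Then $2\mathcal E_{d,n}\le\eps/2$ and
\[
(10m)^n\le\big(32Xd^{2q+2}\eps^{-2}\big)^{\log_2(10m)}.
\]
Inserting this into \eqref{eq:cost}, with $\eps/2$ in place of $\eps$, proves (ii).
\end{proof}

\subsection{Lower bounds beyond the log-Lipschitz threshold}

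We use two published results. First, the realizations of rectified networks of a fixed architecture with at most $p$ parameters and $D$ layers form a class of pseudodimension $O(pD\ln p)$ \cite{BHLM}. Second, a class of measurable $[0,1]$-valued functions of pseudodimension at most $V$ can be covered by $e(V+1)(2e/\tau)^V$ balls of radius $\tau\in(0,1)$ in $L^1(\nu)$, for every probability measure $\nu$ \cite{Ha}.

\begin{lemma}[An eigenfunction which is hard to approximate]\label{lem:hard}
There is $n_0\in\N$ such that for all integers $d\ge n\ge n_0$ there is $h\colon\R^d\to[-1,1]$ with the following properties:
\begin{enumerate}[(i)]
\item $h$ is a sum of at most $4^n$ functions $a\cos(2\pi\xi\cdot x+\vartheta)$ with $|a|\le1$ and $|\xi|^2=n$; in particular, $\Delta h=-4\pi^2nh$;
\item it holds that $\Cost(h,\frac1{8n})\ge2^{n/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
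For $I\subseteq\{1,\dots,n\}$ let
\[
\chi_I(x)=\prod_{i\in I}\cos(2\pi x_i)\prod_{i\le n,\ i\notin I}\sin(2\pi x_i).
\]
These $M=2^n$ functions are orthogonal in $L^2([0,1]^d)$, have squared norm $1/M$, and satisfy $\sum_I\chi_I^2=1$. For $s\in\{-1,1\}^M$ let $Q_s=\sum_Is_I\chi_I$ and $h_s=Q_s/(2n)$. Expanding the products shows that $h_s$ has property (i).

Each derivative $\partial_iQ_s$, $i\le n$, is $2\pi$ times a translate of $Q_s$. Every point of $[0,1]^n$ is within $\ell^1$-distance $1/16$ of the grid $(8n)^{-1}\Z^n$. As $2\pi/16<1/2$, the supremum of $|Q_s|$ is at most twice its maximum over the $(8n)^n$ grid points in one period. For uniformly random $s$, Hoeffding's inequality shows that this maximum exceeds $n$ with probability at most $2(8n)^ne^{-n^2/2}$. So for large $n$ at least $2^{M-1}$ sign vectors satisfy $|h_s|\le1$. Call them good.

Suppose that no good $h_s$ satisfies (ii), and let $p=2^{n/4}$. Consider the realizations of all networks with at most $p$ parameters, truncated to $[-1,1]$. Truncation increases neither the pseudodimension nor the distance to a good $h_s$. There are at most $2^p$ architectures, and each has pseudodimension $O(p^3)$. By the covering bound above, this class is covered by $\exp(Cp^3\ln n)$ balls of radius $\frac1{8n}$ in $L^2([0,1]^d)$, with an absolute constant $C$.

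Assign to each good $s$ a ball containing an approximation of $h_s$ with error at most $\frac1{8n}$. If $s$ and $s'$ receive the same ball and differ in $j$ places, then
\[
\tfrac1n\sqrt{j/M}=\|h_s-h_{s'}\|_{L^2([0,1]^d)}\le\tfrac1{2n},
\]
so $j\le M/4$. By Hoeffding's inequality, each ball is assigned to at most $2^Me^{-M/8}$ vectors. Therefore $2^n/8-\ln2\le C2^{3n/4}\ln n$, which is false for large $n$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $T>0$ and $B=0$. In each of the following two situations there are a continuous $f\colon\R\to\R$, an admissible family $(g_d)$ of smooth bounded functions, and dimensions $d_k\to\infty$ such that \eqref{eq:mild} has a unique solution $u_d$ for every $d$, this solution is smooth and bounded, and the stated conclusions hold.
\begin{enumerate}[(i)]
\item Let $\varpi$ be as in Theorem~\ref{thm:intro}(ii). Then $f$ is compactly supported, $|f(y)-f(z)|\le\varpi(|y-z|)$ for all $y,z$, and there are $\eps_k\in(0,1]$ with $\ln(1/\eps_k)=o(d_k)$ and
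\[
\Cost(u_{d_k}(T,\cdot),\eps_k)\ge2^{d_k/4}.
\]
If $\varpi(r)=r^\beta$ with $\beta\in(0,1)$, then $1/\eps_k$ is bounded by a polynomial in $d_k$.
\item Let $\Lambda\colon[0,\infty)\to[0,\infty)$ be nondecreasing with $\limsup_{R\to\infty}\Lambda(R)/\ln R=\infty$. Then $f$ is $\Lambda(R)$-Lipschitz on $[-R,R]$ for every $R$, and
\[
\Cost\big(u_{d_k}(T,\cdot),\tfrac1{8d_k}\big)\ge d_k^{\,k/6}.
\]
\end{enumerate}
In neither situation is there $\eta$ with $\Cost(u_d(T,\cdot),\eps)\le\eta d^\eta\eps^{-\eta}$ for all $d$ and $\eps$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c_T=4\pi^2+T^{-1}\ln4$ and $d_0=0$. We choose numbers $y_k$, $r_k$ and integers $n_k$, $d_k$, $k\in\N$, recursively.

In situation (i), let $y_k=2^{-k}$. By \eqref{eq:modulus} there is $r_k\in(0,2^{-k-3}]$ such that
\[
n_k=d_k=\Big\lfloor\frac{2^{-k-1}\varpi(r_k)}{c_Tr_k}\Big\rfloor\ge\max\{n_0,\ d_{k-1}+1,\ k\ln(1/r_k)\}.
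\]
If $\varpi(r)=r^\beta$, we take $r_k$ so small that also $d_k\ge r_k^{-(1-\beta)/2}$.

In situation (ii), choose $d_k\ge d_{k-1}+5$ such that $n_k=\lceil k\ln d_k\rceil$ satisfies $n_0\le n_k\le d_k$ and $c_Tn_k\le\Lambda(d_k)$. Let $y_k=d_k+2$ and $r_k=1$.

\emph{The nonlinearity.} In both situations the intervals $[y_k-2r_k,y_k+2r_k]$ are disjoint. Let $\varphi_k$ be the continuous function which equals $c_Tn_k(y-y_k)$ for $|y-y_k|\le r_k$, vanishes for $|y-y_k|\ge2r_k$, and is affine on the two remaining intervals. Let $f=\sum_k\varphi_k$. In situation (i), concavity and monotonicity of $\varpi$ give
\[
|\varphi_k(y)-\varphi_k(z)|\le2c_Tn_k\min\{|y-z|,r_k\}\le2^{-k}\varpi(|y-z|),
\]
so $f$ has modulus $\varpi$. In situation (ii), only indices with $d_k\le R$ contribute on $[-R,R]$, so $f$ is $\Lambda(R)$-Lipschitz there; moreover $|f(y)|\le c_T|y|$.

\emph{The initial values.} If $d$ is none of the $d_k$, let $g_d=-1$. For $d=d_k$ let $n=n_k$, let $h$ be given by Lemma~\ref{lem:hard}, and let
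\[
g_d=y_k+r_k4^{-n}h.
\]
Then $|g_d|\le4d$. If $\eps\ge4^{-n}$, the constant $y_k$ approximates $g_d$ uniformly within $\eps$. If $\eps<4^{-n}$, we apply $I_R$ with $R=\lceil1/\eps\rceil$ to each profile $y\mapsto\cos(2\pi y+\vartheta)$ in Lemma~\ref{lem:hard}(i). By \eqref{eq:interp}, this gives a network with one hidden layer of at most $4^n(2R^2+1)\le9\eps^{-3}$ neurons whose error at $x$ is at most $2\pi\eps(1+d|x|^2)$. Hence $(g_d)$ is admissible.

\emph{The solutions.} If $g_d=-1$, then $u_d=-1$ is a solution. For $d=d_k$ let
\[
u_d(t,x)=y_k+r_k4^{-n(1-t/T)}h(x).
\]
This function takes values in $[y_k-r_k,y_k+r_k]$, and
\[
\Delta u_d+f(u_d)=(c_T-4\pi^2)n(u_d-y_k)=\partial_tu_d.
\]
So $u_d$ is a solution. In both cases $f$ is Lipschitz in a neighborhood of the closed range of $u_d$ and has at most linear growth. Thus $|f(z)-f(y)|\le C_d|z-y|$ for all $y$ in this range and all $z\in\R$. Iterating the integral inequality for the difference of two solutions, as in Lemma~\ref{lem:apriori}, proves uniqueness.

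\emph{The lower bound.} We have $u_{d_k}(T,\cdot)=y_k+r_kh$. An affine change of the output of a network does not alter its number of parameters. Lemma~\ref{lem:hard}(ii) therefore gives
\[
\Cost(u_{d_k}(T,\cdot),\eps_k)\ge2^{n_k/4},\qquad\text{where }\eps_k=\frac{r_k}{8n_k}.
\]
In situation (i), $\ln(1/\eps_k)\le d_k/k+\ln(8d_k)$, and for $\varpi(r)=r^\beta$ we have $1/\eps_k\le8d_k^{1+2/(1-\beta)}$. In situation (ii), $\eps_k\ge1/(8d_k)$ and $2^{n_k/4}\ge d_k^{k/6}$. In both situations the lower bound exceeds every fixed polynomial in $d_k/\eps_k$ for large $k$.
\end{proof}

\end{document}
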